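# Predicting Activation under Loopy Belief Propagation Becomes PSPACE-Hard Just Above the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Tang, Xu and Xing choose which samples of a network to label by modeling loopy belief propagation (LBP) as a non-progressive threshold diffusion. In that diffusion it is easy to decide whether a sample is eventually activated. We determine when an efficiently computable model can answer this question for LBP itself.

We consider parallel sum-product LBP, in exact arithmetic and with any fixed rational damping. The models are attractive, binary and pairwise, with maximum degree $\Delta\ge3$ and interactions satisfying $\tanh J_{uv}\le\theta$. If $(\Delta-1)\theta\le1$, a standard contraction argument predicts all beliefs to any constant accuracy in a constant number of iterations. We prove that for every rational $\theta$ with $(\Delta-1)\theta>1$, there is a constant $c>0$ for which it is PSPACE-hard to decide whether a given belief eventually stays above $1/2+c$ or below $1/2-c$. In the same range, Minimum Source Set under LBP is PSPACE-hard to approximate within $n^{1-\zeta}$ for every $\zeta>0$. The hard instances have edge-dependent couplings, fields of both signs and prescribed initial messages, all of polynomial bit length.

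**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Active learning, Non-progressive model, Belief propagation, PSPACE-hardness

## 1. INTRODUCTION

To choose useful labels in a network, a learner must anticipate what its inference algorithm will do with them. Yang et al. [20] do this for LBP by treating message passing as a non-progressive diffusion. They then seek a small source set that eventually activates a given set of targets, and they prove that this problem is NP-hard.

The substitution makes it easy to evaluate a source set, because threshold diffusion reaches a cycle of length at most two in polynomially many steps [8, 1]. However, it is only an analogy. A natural way to improve the approach is to find a model that is still efficient and that agrees with LBP, at least on the samples about which LBP becomes confident.

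*Definition 1.* **Faithful Surrogate.** A faithful surrogate with margin $c$ for a class of factor graphs is a polynomial-time algorithm that receives an instance and a sample $v$. It answers "active" if the LBP belief of $v$ is eventually always at least $1/2+c$, and "inactive" if it is eventually always at most $1/2-c$. Otherwise its answer is arbitrary.

There is reason to hope for such a surrogate when linked samples prefer equal labels. For these attractive models on bounded-degree graphs, approximate LBP fixed points can be found in polynomial time [15], and so can approximate global optima of the Bethe objective [19]. We show that this does not help in predicting where the iteration goes. Our contributions, for binary pairwise models and parallel updates in exact arithmetic, are as follows.

- We prove that activation with a constant margin is PSPACE-hard on attractive models whenever $(\Delta-1)\theta>1$, with or without damping (Theorem 1).
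- Combined with the standard contraction argument (Theorem 2), this gives an exact boundary. Unless P = PSPACE, faithful surrogates for all constant margins exist if and only if $(\Delta-1)\theta\le1$.
- We show that above this boundary, replacing the diffusion by LBP makes Minimum Source Set PSPACE-hard to approximate within $n^{1-\zeta}$ (Corollary 1).

Just above the boundary, the usual simulation of logic gates by strongly saturated messages is not directly available. We instead use constant-size subgraphs tuned to their critical point, each of which stores one slowly changing real number. Weak links between them make LBP perform gradient descent on a quartic polynomial. We design this polynomial to have a narrow valley that traces a polynomial-space computation.

**Organization.** Section 2 defines the model and the problems. Section 3 gives the reduction, and Section 4 analyzes it. Section 5 reviews related work and Section 6 concludes. The appendix constructs the polynomial.

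## 2. MODEL

### 2.1 Factor Graph Model

Each sample $v$ of a graph $G=(V,E)$ has a label $y_v\in\{\pm1\}$, and

$$P(\mathbf y)\propto\exp\Big\{\sum_{v\in V}h_vy_v+\sum_{uv\in E}J_{uv}y_uy_v\Big\}.$$

We call $h_v$ a *field* and $\theta_{uv}=\tanh J_{uv}$ a *coupling*. The model is *attractive* if all couplings are nonnegative.

**Loopy Belief Propagation.** Let $m_{u\to v}$ be half the log-ratio of the message from the factor on $uv$ to $v$. Put $g_\vartheta(x)=\operatorname{artanh}(\vartheta\tanh x)$. The parallel update is

$$F(m)_{u\to v}=g_{\theta_{uv}}\Big(h_u+\sum_{k\in NB(u)\setminus\{v\}}m_{k\to u}\Big),\qquad m^{\tau+1}=(1-\alpha)m^\tau+\alpha F(m^\tau).\tag{1}$$

Here $NB(u)$ is the neighbor set of $u$ and $\alpha\in(0,1]$. The case $\alpha=1$ is undamped LBP. The belief that $y_v=+1$ is

$$\mathcal B_v^\tau=\tfrac12(1+\tanh H_v^\tau),\qquad H_v^\tau=h_v+\sum_{u\in NB(v)}m^\tau_{u\to v}.$$

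A labeled sample $u$ is clamped: its belief is $0$ or $1$, and $F(m)_{u\to v}=J_{uv}y_u$.

**Instances.** Fix an integer $\Delta\ge3$ and rationals $\theta\in(0,1)$ and $\alpha\in(0,1]$. Let $J=\operatorname{artanh}\theta$. An instance consists of a graph of maximum degree at most $\Delta$, rational couplings in $[0,\theta]$, rational fields, and rational initial messages in $[-J,J]$. Some samples may be labeled.

If edge factors may be general tables, the initial messages can be taken uniform. To see this, multiply the factor on $uv$ by $\exp(-m^0_{u\to v}y_v-m^0_{v\to u}y_u)$ and the factor on $v$ by $\exp(y_v\sum_um^0_{u\to v})$. The distribution is unchanged. LBP started from uniform messages now produces $m^\tau-m^0$, with the same beliefs as before.

### 2.2 Activation under LBP

*Problem 1.* **Activation with Margin $c$.** Given an instance and a sample $v$, distinguish the case that $\mathcal B^\tau_v\ge\frac12+c$ for all large $\tau$ from the case that $\mathcal B^\tau_v\le\frac12-c$ for all large $\tau$.

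*Problem 2.* **Minimum Source Set under LBP.** Given an instance and targets $V_T$, find a smallest set $V_S$ such that, after $V_S$ is labeled $+1$, every $v\in V_T$ has $\mathcal B_v^\tau>\frac12$ for all large $\tau$.

The second problem is the Minimum Source Set problem of [20], with the diffusion replaced by the process it is meant to describe.

## 3. REDUCTION

Throughout this section, $(\Delta-1)\theta>1$. Fix a language $\mathcal L\in\mathrm{PSPACE}$ and an input word $w$. Constants may depend on $\mathcal L,\Delta,\theta,\alpha$.

A positive number is *moderate* if both it and its reciprocal are at most $2^{\mathrm{poly}(|w|)}$. The symbol $\Lambda$ denotes a moderate upper bound that may change from line to line. It never depends on the parameter currently being chosen. We choose only a constant number of parameters in succession, so each can be taken to be a power of two with a fixed polynomial exponent. Unmarked norms are Euclidean.

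### 3.1 A Quartic Polynomial

We first encode the computation on $w$ as a nonsingular curve.

**LEMMA 1.** *In polynomial time one can construct a map $Q:\mathbb R^{n_1}\times\mathbb R\to\mathbb R^{n_1}$ with rational coefficients, in variables $\xi=(x,t)$, with the following properties.*

*(a) Each component is an affine function of at most three variables or has the form $\xi_j-\xi_i^2$. Each variable occurs in $O(1)$ components.*

*(b) There is a continuous curve $x(t)$, $-1\le t\le3$, with $Q(x(t),t)=0$. Along it, $\|x(t)\|\le\Lambda$ and $\|(\partial_xQ)^{-1}\|\le\Lambda$. The point $x(0)$ can be computed to $p$ bits in time polynomial in $|w|$ and $p$.*

*(c) If $w\notin\mathcal L$, then $x_1(t)\le-7/8$ for all $t$. If $w\in\mathcal L$, then $x_1(t)\ge7/8$ for all $t\ge1/2$.*

We then turn the curve into a valley of a polynomial of a special form.

**LEMMA 2.** *In polynomial time one can construct a rational point $z^*$ and a polynomial with rational coefficients*

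$$U(z)=\sum_iz_i^4-\tfrac12z^\top Wz-f^\top z+f_0,\tag{2}$$

*where $W$ is symmetric with at most $D=O(1)$ nonzero entries per row, such that the following holds. There are moderate numbers $\eta,\kappa,\delta$ and a compact set $\mathcal K\ni z^*$, on which $\|z\|\le\Lambda$, satisfying:*

*(a) $U(z^*)\le3\eta/2$, and $U\ge3\eta$ on the boundary of $\mathcal K$.*

*(b) $\|\nabla U(z)\|\ge\kappa$ whenever $z\in\mathcal K$ and $U(z)\ge\eta/10$.*

*(c) If $w\notin\mathcal L$, then $z_1\le-\delta/2$ on $\mathcal K$. If $w\in\mathcal L$, then $z_1\ge\delta/2$ whenever $z\in\mathcal K$ and $U(z)\le\eta/5$.*

Both lemmas are proved in the appendix.

### 3.2 Critical Cells

Take many copies of the complete graph $K_{\Delta+1}$ with one edge removed. Join their deficient vertices in a ring, so that the graph becomes $\Delta$-regular. Subdivide $D+1$ of the joining edges and call the new vertices *ports*. A port has degree two, so it can accept one outside edge. We call this graph a *cell*.

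Let $B$ be its non-backtracking matrix, defined by $(Bm)_{u\to v}=\sum_{k\in NB(u)\setminus\{v\}}m_{k\to u}$, and let $\rho$ be the spectral radius of $B$. We use two known facts about connected graphs of minimum degree at least two. First, $B$ is irreducible unless the graph is a cycle [11]. Second, $\rho\ge\bar d-1$, where $\bar d$ is the average degree. This follows from the count of non-backtracking walks in [2].

The cell has cycles of lengths three and four, so $B$ is primitive. Its average degree tends to $\Delta$ as the number of copies grows. We may therefore fix a cell with

$$\theta_c:=1/\rho<\theta.$$

This is the only use of the hypothesis $(\Delta-1)\theta>1$.

Let $r$ and $l$ be positive right and left Perron vectors of $B$ with $\langle l,r\rangle=1$. Reversing all directed edges transposes $B$, so $l_{u\to v}$ is a constant multiple of $r_{v\to u}$. For a port $p$, put $\pi_p=\sum_vr_{v\to p}$. Then there is a constant $\nu>0$, the same for all ports, such that

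$$\theta_c\sum_vl_{p\to v}=\nu\pi_p.\tag{3}$$

Rescaling $r$ and $l$ inversely, we arrange that $\frac{\rho^2-1}{3}\langle l,r^3\rangle=4$, where the cube is taken entrywise. All these constants are algebraic.

Given a scale $\varepsilon>0$, write the messages inside a cell as

$$m=\varepsilon zr+m^\perp,\qquad\langle l,m^\perp\rangle=0.$$

We call $z$ the *value* of the cell. On the subspace $\langle l,\cdot\rangle=0$, the matrix $(1-\alpha)I+\alpha\theta_cB$ has spectral radius less than one. Fix a norm $\|\cdot\|_*$ on this subspace in which the matrix is a strict contraction.

The *input* $\phi_p$ at a port is its field plus the message arriving from outside the cell. All other vertices have field zero.

**LEMMA 3.** *There are constants $C_0,\varepsilon_0>0$ with the following property. Let $A\ge1$ and $A\varepsilon\le\varepsilon_0$, and call a state aligned if $\|m^\perp\|_*\le C_0A^3\varepsilon^3$. Give every edge of the cell the coupling $\theta_c(1+\varepsilon^2\lambda)$. Suppose that the state is aligned, that $|z|,|\lambda|\le A$, and that all $|\phi_p|\le A\varepsilon^3$. Then the next state is aligned, and its value is*

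$$z+\alpha\varepsilon^2\Big(\lambda z-4z^3+\nu\varepsilon^{-3}\sum_p\pi_p\phi_p+O(A^5\varepsilon^2)\Big).\tag{4}$$

PROOF. We use the expansion $g_\vartheta(x)=\vartheta x-\frac13\vartheta(1-\vartheta^2)x^3+O(|x|^5)$.

If $C_0\varepsilon_0^2\le1$, then $\|m\|=O(A\varepsilon)$ and $F(m)=\theta_cBm+O(A^3\varepsilon^3)$, with constants independent of $C_0$. Thus the update contracts $m^\perp$ and adds $O(A^3\varepsilon^3)$. Choosing $C_0$ large, and then $\varepsilon_0$ small, preserves alignment.

Let $\Phi$ have entry $\phi_p$ on each cell edge leaving a port $p$, and zero elsewhere. The arguments of $g$ in (1) form the vector $\varepsilon z\rho r+Bm^\perp+\Phi$. Since $\theta_c(1-\theta_c^2)\rho^3=\rho^2-1$,

$$F(m)=\theta_cBm+\varepsilon^3\lambda zr+\theta_c\Phi-\tfrac{\rho^2-1}{3}\varepsilon^3z^3r^3+O(A^5\varepsilon^5).$$

Taking the inner product with $l$ and using (3) gives (4). □

### 3.3 A Latch

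The cells that carry the computation have exponentially small messages. One further cell converts a small signal into a constant change of belief. Fix a port $p$ and a non-port vertex $v^*$.

**LEMMA 4.** *There are rationals $\theta_1\in(\theta_c,\theta)$ and $J_1\in(0,J]$, and constants $c_1>0$ and $\phi^*$ with $\tanh\phi^*$ algebraic, such that the following holds. Run a cell with coupling $\theta_1$ and all initial messages equal to $-J_1$. Give it input $\phi^\tau$ at $p$ and zero input elsewhere.*

*(a) If $\sup_\tau\phi^\tau<\phi^*$, then $H^\tau_{v^*}\le-c_1$ for all $\tau$.*

*(b) If $\liminf_\tau\phi^\tau>\phi^*$, then $\liminf_\tau H^\tau_{v^*}\ge c_1$.*

PROOF. Take a rational $\theta_1=\theta_c(1+4\varepsilon_1^2)$, where $\varepsilon_1$ is a sufficiently small constant, and measure values at scale $\varepsilon_1$. We first study fixed points for a constant input $\phi=\varepsilon_1^3\psi/(\nu\pi_p)$ with $1\le\psi\le2$.

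Let $m$ be any fixed point, and let the directed edge $e$ maximize $|m_e|/r_e$. Then $|(Bm)_e|\le\rho|m_e|\le\Delta J$. On $[0,\Delta J]$ we have $g_{\theta_1}(x)\le\theta_1x-c_2x^3$, with $c_2>0$ independent of $\varepsilon_1$. Hence

$$|m_e|\le(1+4\varepsilon_1^2)|m_e|-c_2\rho^3|m_e|^3+O(\varepsilon_1^3).$$

It follows that $\|m\|=O(\varepsilon_1)$. The fixed-point equation then gives $(I-\theta_cB)m=O(\varepsilon_1^3)$, so $m^\perp=O(\varepsilon_1^3)$. Lemma 3 therefore applies with a constant $A\ge4$ independent of $\varepsilon_1$, and yields

$$|4(z-z^3)+\psi|\le1/10.\tag{5}$$

In particular, $|z|\ge1/5$. Since $H_{v^*}=\varepsilon_1z\sum_ur_{u\to v^*}+O(\varepsilon_1^3)$, this number has the sign of $z$, and its absolute value is at least a constant $c_1>0$.

For $\psi=2$, inequality (5) forces $z>0$, because $4(z-z^3)>-1.6$ for $z\le0$. For $\psi=1$, the bracket in (4) is positive on $[-2,-1]$ and negative on $[-0.6,-0.5]$, and each step is shorter than $0.1$. So the aligned states with $-2\le z\le-1/2$ form an invariant compact convex set. By Brouwer's theorem, this set contains a fixed point.

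Choose a rational $J_1\in[\operatorname{artanh}\theta_1,J]$. The update is monotone in the messages and in the input, and no message ever falls below $-J_1$. Under any constant input $\phi$, the trajectory from $-J_1$ therefore increases to the least fixed point. Let $\underline H(\phi)$ be the value of $H_{v^*}$ at that fixed point. The function $\underline H$ is nondecreasing. By the preceding paragraphs, there is a $\phi^*$ such that $\underline H\le-c_1$ below $\phi^*$ and $\underline H\ge c_1$ above it. Comparison with a constant input on the appropriate side of $\phi^*$ proves (a) and (b).

Finally, $\underline H(\phi)<0$ holds exactly when some fixed point has $H_{v^*}<0$. In the variables $\tanh\phi$ and $\tanh m_e$, this is a first-order condition over the reals with rational coefficients. By the Tarski–Seidenberg theorem, its endpoint $\tanh\phi^*$ is algebraic. □

### 3.4 The Network

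Let $\varepsilon$ be a sufficiently small moderate number. For now we allow negative couplings.

1. For each variable $z_i$ of (2), take a cell with coupling $\theta_c(1+\varepsilon^2W_{ii})$ and initial messages $\varepsilon z_i^*r$. Give one of its ports $p$ the field $\varepsilon^3f_i/(\nu\pi_p)$.
2. For each $i<j$ with $W_{ij}\ne0$, link an unlinked port $p$ of cell $i$ to an unlinked port $p'$ of cell $j$. Give the link the coupling $\varepsilon^2W_{ij}/(\nu\pi_p\pi_{p'})$. Initialize the message into $p$ to $\varepsilon^3W_{ij}z_j^*/(\nu\pi_p)$, and the reverse message symmetrically.
3. Add the latch of Lemma 4, with field $\phi^*$ on its input port. Join this port to an unlinked port of cell $1$ by an edge of coupling $\varepsilon^5$. Initialize the message into the latch to $-\varepsilon^7$ and the reverse message to $0$.
4. Set all remaining fields to zero. Round every irrational number above to a rational within $\varepsilon^8$, rounding equal numbers equally.

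All the constants involved are fixed algebraic numbers, except $\phi^*$, whose hyperbolic tangent is algebraic. The construction thus takes polynomial time. All degrees are at most $\Delta$, all couplings have absolute value at most $\theta$, and all initial messages lie in $[-J,J]$.

## 4. THEORETICAL ANALYSIS

### 4.1 Correctness

Let $z^\tau$ be the vector of values of the cells other than the latch.

**LEMMA 5.** *These cells remain aligned, for a moderate $A$ independent of $\varepsilon$. Moreover, $z^\tau\in\mathcal K$ for all $\tau$, and $U(z^\tau)\le\eta/5$ for all large $\tau$.*

PROOF. We maintain three invariants.

- (i) $z^\tau\in\mathcal K$ and $U(z^\tau)\le2\eta$.
- (ii) Every cell other than the latch is aligned.
- (iii) The message from cell $j$ into the port $p$ of cell $i$ is within $\varepsilon^4$ of $\varepsilon^3W_{ij}z_j^\tau/(\nu\pi_p)$.

The first two derivatives of $U$ are bounded by $\Lambda$ within distance one of $\mathcal K$. Since $\|z^0-z^*\|\le\Lambda\varepsilon^7$, we have $U\le2\eta$ on the segment between these points. By Lemma 2(a), this segment does not meet the boundary of $\mathcal K$. So (i) holds initially, and (ii) and (iii) hold by construction.

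Suppose that the invariants hold at time $\tau$. The message leaving the latch always has absolute value at most $\operatorname{artanh}\varepsilon^5\le2\varepsilon^5$. By (i) and (iii), the hypotheses of Lemma 3 hold for a moderate $A$ independent of $\varepsilon$ and $\tau$. This gives (ii) at time $\tau+1$. Since $\nabla U(z)=4z^3-Wz-f$, equation (4) becomes

$$z^{\tau+1}=z^\tau-\alpha\varepsilon^2\big(\nabla U(z^\tau)+e^\tau\big),\qquad\|e^\tau\|\le\Lambda\varepsilon\le\kappa/4.\tag{6}$$

For a message leaving cell $j$ through the port $p'$, the argument of $g$ in (1) is

$$\varepsilon\pi_{p'}z_j^\tau+O(\Lambda\varepsilon^3).\tag{7}$$

On a link, its image under $g$ is therefore $\varepsilon^3W_{ij}z_j^\tau/(\nu\pi_p)+O(\Lambda\varepsilon^5)$. Also $|z_j^{\tau+1}-z_j^\tau|\le\Lambda\varepsilon^2$. The error in (iii) at time $\tau+1$ is thus at most $(1-\alpha)\varepsilon^4+\Lambda\varepsilon^5\le\varepsilon^4$.

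For small $\varepsilon$, the function $U$ varies by less than $\eta/10$ along the segment from $z^\tau$ to $z^{\tau+1}$. By Lemma 2(a), the segment stays in $\mathcal K$. If $U(z^\tau)<\eta/10$, then $U(z^{\tau+1})\le\eta/5$. Otherwise Lemma 2(b), equation (6) and Taylor's formula give

$$U(z^{\tau+1})-U(z^\tau)\le-\big(\tfrac34\alpha\varepsilon^2-\Lambda\varepsilon^4\big)\|\nabla U(z^\tau)\|^2\le-\tfrac12\alpha\varepsilon^2\kappa^2.$$

This proves (i) at time $\tau+1$. It also shows that $U(z^\tau)$ eventually falls below $\eta/10$, and that afterwards it never exceeds $\eta/5$. □

### 4.2 PSPACE-hardness

*Theorem 1.* **Lower Bound.** Let $\Delta\ge3$, and let $\theta\in(0,1)$ and $\alpha\in(0,1]$ be rational. If $(\Delta-1)\theta>1$, then there is a constant $c>0$ such that Problem 1 is PSPACE-hard, even when no sample is labeled.

PROOF. Consider the edge from cell $1$ to the latch. By (7), whenever $|z_1^\tau|\ge\delta/2$, the corresponding entry of $F(m^\tau)$ has the sign of $z_1^\tau$. Its absolute value is $\Omega(\delta\varepsilon^6)$, which exceeds $2\varepsilon^7$ for small $\varepsilon$.

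If $w\notin\mathcal L$, Lemmas 2(c) and 5 show that the message into the latch is always at most $-\varepsilon^7$. If $w\in\mathcal L$, they show that it is eventually always at least $\varepsilon^7$. The field on the input port is within $\varepsilon^8$ of $\phi^*$. By Lemma 4, the sample $v^*$ separates the two cases with margin $c=\frac12\tanh(c_1/2)$.

It remains to remove negative couplings, for which we use the attractive two-fold cover [14]. Replace each sample $v$ by two samples $(v,s)$, $s=\pm1$, with fields $sh_v$. Replace each edge $uv$ of nonzero coupling by the two edges joining $(u,s\operatorname{sign}\theta_{uv})$ to $(v,s)$, each with coupling $|\theta_{uv}|$. An edge of zero coupling is treated as positive. Initialize the message into $(v,s)$ along such an edge to $sm^0_{u\to v}$.

The function $g_\vartheta(x)$ is odd in both $\vartheta$ and $x$. By induction, this message equals $sm^\tau_{u\to v}$ at every time. Thus $(v^*,+1)$ has the same beliefs as $v^*$, in an attractive model with the same degree and coupling bounds. □

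### 4.3 Approximation Ratio

**COROLLARY 1.** *Under the hypotheses of Theorem 1, for every fixed $\zeta\in(0,1)$ it is PSPACE-hard to distinguish instances of Problem 2 on $n$ samples with optimum $1$ from those with optimum greater than $n^{1-\zeta}$.*

PROOF. Suppose that the instance of Theorem 1 has $n_0$ samples. Take $M=(2n_0)^{\lceil1/\zeta\rceil}$ disjoint copies of it, together with one isolated sample of negative field. The targets are the isolated sample and the distinguished sample of each copy.

If $w\in\mathcal L$, labeling the isolated sample is necessary and sufficient. Otherwise each copy also needs a label, so the optimum is at least $M+1$. Since $n\le2n_0M\le M^{1+\zeta}$, we have $n^{1-\zeta}\le M$. □

### 4.4 Convergence at and below the Threshold

The condition in Theorem 1 is best possible unless P = PSPACE. The following is the standard contraction argument [12, 17], written so as to include the case of equality.

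*Theorem 2.* **Upper Bound.** If $(\Delta-1)\theta\le1$, then for every $c>0$, Problem 1 is solved by a number of LBP iterations that depends only on $\Delta,\theta,\alpha,c$.

PROOF. By Brouwer's theorem, there is a fixed point $m^*$ with entries in $[-J,J]$. Put $d_\tau=\frac12\|m^\tau-m^*\|_\infty$, so that $d_0\le J$. For $0\le\vartheta\le\theta$, the derivative $g_\vartheta'$ is even and nonincreasing on $[0,\infty)$. Hence $|g_\vartheta(x)-g_\vartheta(x')|\le2g_\theta(|x-x'|/2)$, and

$$d_{\tau+1}\le(1-\alpha)d_\tau+\alpha g_\theta\big((\Delta-1)d_\tau\big).$$

The right side is continuous and increasing in $d_\tau$. It is smaller than $d_\tau$ when $d_\tau>0$, because $g_\theta(x)<\theta x$ for $x>0$. So $d_\tau\to0$ at a rate independent of the instance. After a constant number of iterations, which can be carried out to constant precision, every belief is within $c/2$ of its limit. □

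## 5. RELATED WORK

Yang et al. [20] introduced the diffusion view of active learning with LBP that we examine here, building on the non-progressive model of Fazli et al. [5]. Hardness results for seed selection in threshold diffusion, such as those in [5, 6], concern the search for a good set, while a given set is easy to evaluate. Theorem 1 concerns the evaluation itself.

Tatikonda and Jordan [17] and Mooij and Kappen [12] proved convergence of LBP in the uniqueness regime. Koehler [10] proved fast convergence at every temperature for attractive models with nonnegative fields, started from all-positive messages. Our instances have fields of both signs. The algorithms of Shin [15] and of Weller and Jebara [19] find approximate Bethe equilibria and optima, which need not be the ones that LBP reaches. Watanabe and Fukumizu [18] studied local stability through the non-backtracking matrix. We know of no earlier result that locates the threshold at which predicting the iteration becomes hard.

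Predicting the output of an algorithm is known to be PSPACE-hard for homotopy methods [7], the $k$-means method [13] and online gradient descent [4]. Lemma 1 follows the idea of encoding a computation in a homotopy path, as in [7]. The closest precedent for Lemma 2 is the result of Šíma and Orponen [16] that continuous symmetric Hopfield networks can compute despite having an energy function. Reducing weakly connected, nearly critical units to a cubic normal form is a standard method in bifurcation theory [9]. Our contribution is to carry out such a computation inside LBP, with polynomial bit length and a constant output margin, for every coupling bound above the uniqueness threshold.

## 6. CONCLUSION

We asked how far the diffusion model of LBP in [20] can be improved while remaining efficiently computable. For attractive binary pairwise models with given degree and coupling bounds, the answer is exactly the range $(\Delta-1)\theta\le1$, unless P = PSPACE. Beyond this range, both predicting a single confident label and approximating the minimum source set are PSPACE-hard.

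The construction is a worst-case one. It uses finely tuned, edge-dependent parameters and exact arithmetic. It does not settle the complexity for a single shared coupling, for fixed-precision arithmetic, or for random update orders.

## APPENDIX

### Proof of Lemma 1

**The computation.** Every language in PSPACE is decided in polynomial space by a reversible machine, that is, a deterministic machine in which every configuration has at most one predecessor [3]. Let $T=2^{\mathrm{poly}(|w|)}\ge4$ bound its running time on $w$.

For $|j|\le9T$, let $c_j\in\{\pm1\}^N$, with $N$ polynomial, encode three items:

- the integer $j$;
- the configuration after $\max(j,0)$ steps, frozen once the machine halts;
- the number of steps since halting.

Add a first bit, which is $+1$ exactly when the machine has accepted. There are polynomial-size Boolean circuits $\mathsf S$ and $\mathsf P$ with $\mathsf S(c_j)=c_{j+1}$ and $\mathsf P(c_j)=c_{j-1}$ for $|j|<9T$. Replace each gate by its multilinear extension. The resulting maps send $[-1,1]^N$ into itself, and their derivatives there are bounded by $\Lambda$.

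**A reference curve.** For $t\in[-1,3]$, put $\omega=4Tt$. Let $e$ and $o$ be the even and the odd integer nearest to $2\omega/\pi$, and define

$$\gamma(t)=\big(\cos^2\omega\cdot c_e,\ \sin^2\omega\cdot c_o\big)\in\mathbb R^{2N}.$$

Each prefactor vanishes where its index jumps, so $\gamma$ is continuous. We have $o=e+1$ when $\sin2\omega>0$, and $o=e-1$ when $\sin2\omega<0$.

Let $M$ be the least power of two exceeding $10^6T^2$, and define real polynomials $a(t),b(t)$ by $a+ib=(1+i\omega/M)^M$. They are computed by $\log_2M$ complex squarings, and $|a+ib-e^{i\omega}|\le10^{-3}$. Consequently $a^2$, $b^2$, $2ab$ and $a^2-b^2$ are within $0.003$ of $\cos^2\omega$, $\sin^2\omega$, $\sin2\omega$ and $\cos2\omega$, respectively.

Let $\sigma$ be the $k$-fold iterate of $u\mapsto(3u-u^3)/2$. It maps $[-9/8,9/8]$ into $[-1,1]$, with $|\sigma'|\le(3/2)^k$. If $1/8\le|u|\le9/8$, a constant number of iterations brings $u$ into a neighborhood of $\operatorname{sign}u$ on which the map contracts by $1/2$. For such $u$,

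$$|\sigma(u)-\operatorname{sign}u|+|\sigma'(u)|=O(2^{-k}).\tag{8}$$

**A contraction near the curve.** Apply $\sigma$ to vectors entrywise, and write $[Y,Y']_u=\frac{1+\sigma(u)}2Y+\frac{1-\sigma(u)}2Y'$. For $X=(X^0,X^1)\in\mathbb R^{2N}$, put

$$\begin{aligned}
\Psi^0&=\big(a^2\sigma(X^0),\ b^2[\mathsf S\sigma(X^0),\mathsf P\sigma(X^0)]_{2ab}\big),\\
\Psi^1&=\big(a^2[\mathsf P\sigma(X^1),\mathsf S\sigma(X^1)]_{2ab},\ b^2\sigma(X^1)\big),\\
\Psi(X,t)&=[\Psi^0,\Psi^1]_{a^2-b^2}.
\end{aligned}$$

We claim that for a sufficiently large polynomial $k$, every $X$ in the box $\|X-\gamma(t)\|_\infty\le1/8$ satisfies

$$\|\Psi(X,t)-\gamma(t)\|_\infty\le\tfrac1{16},\qquad\|\partial_X\Psi\|_{\infty\to\infty}\le\tfrac12.\tag{9}$$

First suppose that $\cos^2\omega\ge1/4$. Then $X^0$ has sign pattern $c_e$, and (8) applies to all its entries. Hence $\|\partial_X\Psi^0\|\le\Lambda2^{-k}$, and the first block of $\Psi^0$ differs from that of $\gamma$ by at most $0.003+\Lambda2^{-k}$ in each entry.

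If $|\sin2\omega|\ge1/7$, then (8) also applies to $2ab$. The bracket then selects $c_o$, and the same error bound holds for the second block. If $|\sin2\omega|<1/7$, then $\sin^2\omega\le1/49$, and the error in the second block is at most $b^2+\sin^2\omega<1/20$.

Now suppose that $\cos^2\omega<1/4$. Then $a^2-b^2<-0.49$, so $\Psi^0$ has weight $O(2^{-k})$ in $\Psi$. Its entries are bounded, and its derivative is at most $\Lambda(3/2)^k$. It therefore contributes at most $\Lambda(3/4)^k$ to both quantities in (9).

The same statements hold for $\Psi^1$, with sine and cosine exchanged. Since $\Psi$ is a convex combination of $\Psi^0$ and $\Psi^1$ with weights independent of $X$, the claim follows.

By (9), $\Psi(\cdot,t)$ has a unique fixed point $X(t)$ in the box, and it lies within $1/16$ of $\gamma(t)$. For $t'$ near $t$, the point $X(t)$ also lies in the box around $\gamma(t')$, and

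$$\|X(t')-X(t)\|_\infty\le2\|\Psi(X(t),t')-\Psi(X(t),t)\|_\infty.$$

So $X(t)$ is continuous.

**The equations.** The map $\Psi$ has a polynomial-size arithmetic circuit whose gate values are $O(1)$ on these boxes. Using $uv=((u+v)^2-(u-v)^2)/4$, we may assume that each gate is a square or an affine function of at most two inputs. Copy gates reduce the fan-out to two. Add one gate computing $X^0_1+X^1_1$.

Let $x$ list all gate values and the entries of $X$, with the added gate first. For each gate, $Q$ has a component equal to the gate's variable minus the function it computes. For each entry of $X$, it has a component equal to that entry minus the corresponding output of $\Psi$. This gives (a), and the fixed points $X(t)$ determine the curve $x(t)$.

In $\partial_xQ$, the block of gate equations and gate variables is unit triangular with bounded entries. Its inverse therefore has norm at most $\Lambda$. The Schur complement of this block is $I-\partial_X\Psi$, whose inverse has $\infty$-norm at most $2$. Hence $\|(\partial_xQ)^{-1}\|\le\Lambda$.

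To compute $x(0)$, iterate the contraction from $\gamma(0)=(c_0,0)$. Each gate amplifies rounding errors by a bounded factor, so polynomially many bits suffice. This proves (b).

Finally, $x_1(t)$ is within $1/8$ of a convex combination of the first bits of $c_e$ and $c_o$. If $w\notin\mathcal L$, both bits are always $-1$. If $w\in\mathcal L$ and $t\ge1/2$, then $e,o\ge4T/\pi-1\ge T$, so both bits are $+1$. This proves (c). □

### Proof of Lemma 2

**Step 1: a valley.** Let

$$\mathcal K_1=\{(x,t):-1\le t\le3,\ \|x-x(t)\|\le\mu\}.$$

The second derivatives of $Q$ are bounded. By Lemma 1(b), we can choose moderate numbers $\mu\le1/8$ and $\beta$ such that, on $\mathcal K_1$, the least singular value of $\partial_xQ$ is at least $\beta$ and $\|Q(x,t)\|\ge\beta\|x-x(t)\|$. Put $\eta=\beta^2\mu^2/4$ and

$$U_1(x,t)=\|Q(x,t)\|^2+\eta(t-1)^2.$$

Then $U_1(x(0),0)=\eta$. Every boundary point of $\mathcal K_1$ has $t\in\{-1,3\}$ or $\|x-x(t)\|=\mu$, so $U_1\ge4\eta$ on the boundary.

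Suppose that $\|\nabla U_1\|\le\kappa_1$ at a point of $\mathcal K_1$. Since $\nabla_xU_1=2(\partial_xQ)^\top Q$, we get $\|Q\|\le\kappa_1/(2\beta)$. The derivative in $t$ then gives $\eta|t-1|\le\Lambda\kappa_1$. So for a sufficiently small moderate $\kappa_1\le1$, we have on $\mathcal K_1$

$$\|\nabla U_1\|\le\kappa_1\ \Longrightarrow\ U_1\le\eta/20.\tag{10}$$

By Lemma 1(c), if $w\notin\mathcal L$, then $x_1\le-3/4$ on $\mathcal K_1$. If $w\in\mathcal L$, then $U_1\le\eta/4$ implies $t\ge1/2$, and hence $x_1\ge3/4$.

**Step 2: fourth powers.** The only terms of $U_1$ of degree greater than two are the terms $\xi_i^4-2\xi_i^2\xi_j$ that come from squaring gates. We have

$$6\xi_i^2\xi_j=(\xi_j+\xi_i)^3+(\xi_j-\xi_i)^3-2\xi_j^3.$$

For a linear form $L$ and a constant $a$, we also have

$$\Big(\delta L+\frac a{4\delta^3}\Big)^4=\delta^4L^4+aL^3+(\text{a polynomial of degree at most two}).$$

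Use this identity to replace each cubic term $aL^3$, at the cost of adding $\delta^4L^4$. Also add $\sum_i(\delta\xi_i)^4$. The result has the form

$$U_2(\xi)=\sum_i(\delta\xi_i)^4+\sum_kL_k(\xi)^4+q(\xi),$$

where $q$ is quadratic and each $L_k$ is affine in at most two variables. The difference $U_2-U_1$ is $\delta^4$ times a nonnegative polynomial that does not depend on $\delta$. Choose a moderate $\delta$ such that, on $\mathcal K_1$,

$$0\le U_2-U_1\le\eta/100,\qquad\|\nabla U_2-\nabla U_1\|\le\kappa_1/4.$$

**Step 3: one variable per fourth power.** Introduce a variable $s_k$ for each $L_k$. Put $d_k=s_k-L_k(\xi)$ and

$$U=\sum_i(\delta\xi_i)^4+\sum_ks_k^4+q(\xi)+K\|d\|^2,\qquad\mathcal K=\{\xi\in\mathcal K_1,\ \|d\|\le1\}.$$

In the coordinates $z=(\delta\xi,s)$, this polynomial has the form (2). By Lemma 1(a), each variable occurs in $O(1)$ quadratic monomials.

In the coordinates $(\xi,d)$, we have $U=U_2(\xi)+K\|d\|^2+R$, where $R=\sum_k\big((L_k+d_k)^4-L_k^4\big)$. On $\mathcal K$,

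$$|R|\le\Lambda\|d\|,\qquad\|\nabla_\xi R\|\le\Lambda\|d\|,\qquad\|\nabla_dR\|\le\Lambda,$$

with $\Lambda$ independent of $K$. Take $K$ moderate and sufficiently large. Then $K\|d\|^2+R\ge-\Lambda^2/(4K)$, so

$$U\ge U_1-\eta/100\quad\text{on }\mathcal K.\tag{11}$$

Also, $U\ge K-\Lambda\ge3\eta$ when $\|d\|=1$. Together with Step 1, this gives $U\ge3\eta$ on the boundary of $\mathcal K$. Let $z^*$ correspond to $d=0$ and a sufficiently accurate rational approximation of $(x(0),0)$. Then $U(z^*)\le3\eta/2$, which proves (a). Since $z_1=\delta x_1$, part (c) follows from (11) and Step 1.

For (b), suppose that $\|\nabla_{(\xi,d)}U\|\le\kappa_1/2$ at a point of $\mathcal K$. The derivative in $d$ gives $\|d\|\le\Lambda/K$. For large $K$, this implies $\|\nabla_\xi R\|\le\kappa_1/4$ and $K\|d\|^2+|R|\le\eta/100$. Thus $\|\nabla U_1\|\le\kappa_1$, and (10) gives

$$U\le\eta/20+\eta/100+\eta/100<\eta/10.$$

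The linear part of the affine map $(\xi,d)\mapsto z$ has norm at most $\Lambda$. Therefore (b) holds with $\kappa=\kappa_1/(2\Lambda)$. □
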